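\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Imb}{\mathrm{Imb}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{\textbf{Causal Derivative Effects Without Treatment Variation:\\ Inference and Minimax Exponents Under Low-Order Additive Confounding}}
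\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for continuous treatments that avoid the positivity condition usually still need the dose to vary among units with identical covariates. They do not apply when doses are set by a formula. We study an additive confounding model in which the dose-response curve is $\alpha$-H\"older, $\alpha>1$, and the confounding term is a sum of $\beta$-H\"older functions of $k$ of the $d$ covariates. The covariate density on a cube is bounded away from zero and infinity but is otherwise arbitrary. We replace positivity by an upper bound on the density of the dose given any $k$ covariates, which allows deterministic doses when $k<d$. The curve is then identified up to a finite-dimensional space. It is fully identified for an open dense set of the smooth formulas with $k+1$ nonvanishing partial derivatives. When only constants are confounded, we construct estimators of the curve and its derivative, at doses with positive marginal density, that use no density or support estimate. If $\beta/k>\alpha/(2\alpha+1)$, they are first-order equivalent to local polynomial estimators that know the confounding term. For $d\geq 2k$, we prove that this threshold cannot be lowered, and that the minimax error for the derivative is
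$n^{-\frac{\alpha-1}{\alpha}\min\{\frac{\alpha}{2\alpha+1},\frac{\beta}{k}\}+o(1)}$.
The exponent is the same for an identifying formula as under positivity with an unknown propensity score.
\end{abstract}

\section{Introduction}

This paper asks how much randomness in a continuous treatment is needed to learn its effect. Let $Y(t)$ be the potential outcome at dose $t$. Our targets are the dose-response curve $m(t)=\E[Y(t)]$ and the derivative effect $\theta(t)=m'(t)$. The usual positivity condition makes every dose possible at every value of the covariates $\bS$. \citet{zhang2025} showed that doubly robust inference on $\theta(t)$ survives the failure of positivity under the additive confounding model
\begin{equation}\label{model}
Y(t)=\bar m(t)+\eta(\bS)+\epsilon .
\end{equation}
Their method estimates the joint density of the observed dose $T$ and $\bS$, together with an interior part of its support. It requires \emph{treatment variation}, that is, $\mathrm{Var}(T|\bS)>0$.

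Treatment variation is absent when a drug protocol, a benefit schedule or a pricing algorithm sets $T=f(\bS)$. If $\eta$ is unrestricted, it can absorb $\bar m(f(\bS))$, and the curve is not identified \citep{zhang2024}. In applications, however, $\eta$ is commonly modeled by main effects and interactions of low order:
\begin{equation}\label{anova}
\eta(\bs)=\sum_{A\subset\{1,\ldots,d\},\,|A|=k}\eta_A(\bs_A).
\end{equation}
We determine what can be learned under \eqref{model} and \eqref{anova}. Restriction \eqref{anova} is a substantive assumption, and for deterministic doses identification rests on it. Once it is granted and $d\ge 2k$, a typical smooth monotone formula yields the same minimax exponent as an observational study that satisfies positivity.

\subsection{Contributions and Outline of the Paper}

All results concern the model of Section~\ref{sec:id}. There $\bar m$ and the $\eta_A$ have H\"older smoothness $\alpha>1$ and $\beta>0$, and the covariate density is bounded above and below on a cube. The dose has a bounded density given any $k$ covariates, and its marginal density is bounded below near $t$.

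\textbf{1. Identification:} The functions of the dose that can be mistaken for confounding form a finite-dimensional space (Theorem~\ref{thm:stab}). For smooth formulas with $k+1$ nonvanishing partial derivatives, its dimension is at most $k+1$, and generically it contains only constants. For $k=1$, the exceptions are exactly the monotone transformations of sums (Theorem~\ref{thm:formula}).

\textbf{2. Oracle Inference:} When that space contains only constants, Section~\ref{sec:inference} removes the confounding bias of a linear smoother by one convex program. If $\beta/k>\alpha/(2\alpha+1)$, the corrected local polynomial estimators have the pointwise rate and standard error of an oracle that knows $\eta$ (Theorem~\ref{thm:oracle} and Corollaries~\ref{cor:rate} and \ref{cor:ci}).

\textbf{3. Minimax Theory:} For $d\geq2k$, Section~\ref{sec:lower} proves a lower bound with the same exponent as our upper bound, for all $\alpha>1$ and $\beta>0$ (Theorem~\ref{thm:lower}). It holds around every admissible assignment mechanism, whether deterministic or random. In particular, it locates the threshold for the oracle property in ordinary additive regression with at least two nuisance components and a rough design density.

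Proofs are in the appendices.

\subsection{Other Related Works}

Doubly robust and higher-order estimators of $m(t)$ under positivity were developed by \citet{kennedy2017} and \citet{bonvini2022}. Without positivity, \citet{zhang2024} and \citet{zhang2025} obtain point identification from treatment variation and structural assumptions, while \citet{verdinelli2026} estimate bounds. In spatial models, identification can come from an exposure that is rough relative to the confounder \citep{huang2026}. Our formulas may be infinitely smooth and our confounding terms very rough. Identification through nonlinearity is known in other two-step models \citep{escanciano2016}. Its failure for a linear formula is the age--period--cohort problem \citep{holford1983}, an instance of concurvity \citep{buja1989}. The differential test for transformed sums is classical in web geometry \citep{blaschke1938}.

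Low-order interaction models were analyzed by \citet{stone1994}. Oracle properties for one additive component are proved by \citet{mammen1999} and \citet{horowitz2004} for smooth components and designs. The closest upper bounds that we know are those of \citet{wahl2014} and \citet{vandegeer2015}. They allow a rougher nuisance component, use $L_2$ loss, and assume that the component spaces are separated. \citet{ferrere2026} study prediction risk for additive models with unknown dependent designs. Our results concern pointwise inference on one component, allow singular designs, and include a lower bound in the nuisance smoothness.

Several tools are borrowed. The compactness argument for Theorem~\ref{thm:stab} follows \citet{breiman1985}. Our convex program is a minimax linear estimator in the sense of \citet{donoho1994} and \citet{armstrong2021}, and its analysis adapts the golfing scheme of \citet{gross2011}. Coupled perturbations of nuisance functions underlie the lower bounds of \citet{robins2009} and \citet{kennedy2024}; see \citet{hou2026} for the role of design smoothness. Markov chains on sparse random graphs are a standard device for planted models \citep{mossel2015}. To our knowledge, the chain of Gaussian fields used in Theorem~\ref{thm:lower} is new.

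\subsection{Notations}

The dose lies in a compact interval $\cT$, and $\bS\in[0,1]^d$. For $\gamma>0$, let $\ell$ be the largest integer strictly below $\gamma$. The H\"older norm $\norm{g}_{[\gamma]}$ is the maximum of the sup-norms of the derivatives of order at most $\ell$ and the $(\gamma-\ell)$-H\"older constants of those of order $\ell$. Thus $\norm{\cdot}_{[1]}$ is the bounded Lipschitz norm. For functions, $\norm{\cdot}_p$ and $\langle\cdot,\cdot\rangle$ refer to the law $\Q$ in Assumption~\ref{as:design}. For vectors, $\norm{\cdot}_p$ is the $\ell_p$ norm. We write $m^{(0)}=m$ and $m^{(1)}=\theta$. Positive constants $c,C$ may change from line to line. They depend only on $\Q$, $t$, the kernel and the fixed parameters of the model.

\section{Basic Framework and Identification Without Treatment Variation}\label{sec:id}

We observe $n$ independent copies of $(Y,T,\bS)$, where $Y=Y(T)$. Fix $1\le k\le d$, $\alpha>1$, $\beta>0$, constants $L,\sigma>0$ and $C_0>1$, and a dose $t$.

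\begin{assump}[Low-order additive confounding]\label{as:model}
Equations \eqref{model} and \eqref{anova} hold with $\norm{\bar m}_{[\alpha]}\le L$, $\norm{\eta_A}_{[\beta]}\le L$, $\E(\epsilon|T,\bS)=0$ and $\E(\epsilon^2|T,\bS)\le\sigma^2$.
\end{assump}

Under this assumption, $m=\bar m+\E[\eta(\bS)]$ and $\theta=\bar m'$.

\begin{assump}[Design]\label{as:design}
There is a law $\Q$ on $\cT\times[0,1]^d$, under which $\bS$ is uniform, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The law of $(T,\bS)$ has a density $\varpi$ with respect to $\Q$, and $C_0^{-1}\le\varpi\le C_0$.
\item Under $\Q$, the pair $(T,\bS_A)$ has a Lebesgue density $q_A\le C_0$ whenever $|A|\le k$.
\item Under $\Q$, the density $q$ of $T$ is at least $C_0^{-1}$ on an open interval $\mathcal I\subset\cT$ containing $t$.
\end{enumerate}
\end{assump}

Fix a law $\Q$ satisfying (b) and (c). Let $\mathcal P$ be the class of all models satisfying Assumptions~\ref{as:model} and \ref{as:design}(a). Our estimators do not use $\Q$, and our lower bound holds even if $\Q$ is known.

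Part (b) takes the place of positivity. It imposes no lower bound on any conditional density, and for $k<d$ it does not require $(T,\bS)$ to have a Lebesgue density. For $k=d$, it says that the conditional density of $T$ given $\bS$ is bounded, as in \citet{zhang2025}.

\subsection{Identification for General Assignment Mechanisms}

Inside $L_2(\Q)$, let $\cG$ be the space of functions of $T$. Let $\cH$ be the space of sums $\sum_{|A|=k}\zeta_A(\bS_A)$ with square-integrable terms. Then
\[
\cN=\cG\cap\cH
\]
consists of the functions of the dose that can be moved into the confounding term. It always contains the constants, which affect neither $m$ nor $\theta$.

\begin{theorem}[Finite-dimensional ambiguity]\label{thm:stab}
Under Assumption~\ref{as:design}(b), $\dim\cN\le\binom dkC_0|\cT|$. Moreover, there is $\kappa>0$ such that
\[
\norm{g+\zeta}_2^2\ \ge\ \kappa\inf_{g_0\in\cN}\norm{g-g_0}_2^2\qquad\text{for all }g\in\cG,\ \zeta\in\cH .
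\]
\end{theorem}

The proof is in Appendix~\ref{app:stab}. It turns the following qualitative condition into a quantitative one.

\begin{assump}[Only constants are confounded]\label{as:id}
$\cN$ contains only the constants.
\end{assump}

Assumption~\ref{as:id} identifies $m$ on the support of $T$, and hence $\theta$ on its interior. It holds automatically under positivity.

\subsection{Identification for Dosing Formulas}

Let $k<d$. Call $f\in C^\infty([0,1]^d)$ a \emph{regular formula} if none of $\partial_1f,\ldots,\partial_{k+1}f$ vanishes on the cube.

\begin{theorem}[Deterministic doses]\label{thm:formula}
Let $f$ be a regular formula, and let $\Q$ be the law of $(f(\bS),\bS)$ with $\bS$ uniform. Then Assumption~\ref{as:design}(b,c) holds, for some $C_0$, at every $t$ interior to the range of $f$. In addition:
\begin{enumerate}[label=(\alph*)]
\item $\dim\cN\le k+1$, with equality when $f$ is linear. If Assumption~\ref{as:id} fails, then $\theta(t)$ is unidentified at all but finitely many doses in the range.
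\item Assumption~\ref{as:id} holds on an open dense set of regular formulas, in the $C^\infty$ topology.
\item For $k=1$, Assumption~\ref{as:id} fails if and only if $g(f(\bs))=\sum_{j=1}^du_j(s_j)$ for some smooth $u_1,\ldots,u_d$ and some smooth $g$ with $g'>0$. In particular, it holds if $\partial_1\partial_2\log|\partial_1f/\partial_2f|$ is nonzero at one point.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:formula}. For $d=2$, the expression in (c) is, up to normalization, the curvature of the web formed by the level curves of $s_1$, $s_2$ and $f$. As an example with $k=1$, the formula $s_1+s_2+s_1s_2$ does not identify the curve, because $\log(1+f)$ is a sum. The formula $s_1+s_2+s_1^2s_2$ does, because the expression in (c) equals $2(1+2s_1s_2)^{-2}$.

\section{Nonparametric Inference on $\theta(t)$ and $m(t)$}\label{sec:inference}

\subsection{Bias-Corrected Linear Smoothers}

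Reserve the last $n_0=\lfloor n/\log n\rfloor$ observations and put $n'=n-n_0$. Let $w_1,\ldots,w_{n'}$ be weights that depend only on $T_1,\ldots,T_{n'}$, with $w_i=0$ unless $T_i\in\mathcal I$. Let $\bar w$ be their average.

$\bullet$ \textbf{Oracle Estimator:} An analyst who knew the centered confounding term would report
\[
\tilde\tau=\sum_{i\le n'}w_i\left\{Y_i-\eta(\bS_i)+\E[\eta(\bS)]\right\}=\sum_{i\le n'}w_i\left\{m(T_i)+\epsilon_i\right\}.
\]

$\bullet$ \textbf{Bias-Corrected Estimator:} We use the reserved outcomes to estimate the confounding that the smoother picks up. Let $\mathcal F$ be the set of pairs $(g,\zeta)$ with $\norm g_{[1]}\le1$ and $\zeta=\sum_{|A|=k}\zeta_A(\bs_A)$, where $\norm{\zeta_A}_{[\beta]}\le1$. For $v\in\mathbb R^{n_0}$, define the imbalance
\[
\Imb(v)=\sup_{(g,\zeta)\in\mathcal F}\Big|\sum_{i\le n'}(w_i-\bar w)\zeta(\bS_i)-\sum_{i>n'}v_i\{g(T_i)+\zeta(\bS_i)\}\Big|.
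\]
Our estimator is
\begin{equation}\label{est}
\hat\tau=\sum_{i\le n'}w_iY_i-\sum_{i>n'}\hat v_iY_i,\qquad \hat v=\arg\min_v\left\{\Imb(v)^2+\norm v_2^2\right\}.
\end{equation}
The objective is continuous, coercive and strictly convex, so $\hat v$ is unique and measurable. The correction uses $k$ and $\beta$. It uses no formula, density or support.

\subsection{Asymptotic Theory}

\begin{theorem}[Oracle approximation]\label{thm:oracle}
Suppose that Assumptions~\ref{as:model}--\ref{as:id} hold, and that $\norm w_1\le a_1$ and $\norm w_2\le a_2$ for deterministic numbers $a_1,a_2$. Then, for all large $n$ and uniformly over $\mathcal P$,
\[
\E|\hat\tau-\tilde\tau|\le Ca_1\left(n^{-\beta/k}e^{C\sqrt{\log n}}+\frac{\log n}{\sqrt n}\right)+Ca_2\,e^{-\sqrt{\log n}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:oracle}. The approximation error $n^{-\beta/k}$ is multiplied by the $\ell_1$ norm of the weights. An $L_2$ argument would multiply it by $\sqrt n\,a_2$, which is larger by a factor $h^{-1/2}$ for a smoother with bandwidth $h$. That loss would give the wrong threshold.

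Now let $w$ be the local polynomial weights for the $\nu$-th derivative at $t$, where $\nu\in\{0,1\}$. We use degree $\lceil\alpha\rceil-1$, bandwidth $h$, and a kernel that is a bounded probability density on $[-1,1]$. Set $w=0$ if the local design matrix is singular. Write $\hat m^{(\nu)}(t)$ for the estimator \eqref{est}, truncated to $[-n,n]$.

\begin{corollary}[Rates of convergence]\label{cor:rate}
Suppose that Assumptions~\ref{as:model}--\ref{as:id} hold, and let $h=\max\{n^{-1/(2\alpha+1)},n^{-\beta/(k\alpha)}\}$. For $\nu\in\{0,1\}$ and all large $n$,
\[
\sup_{\mathcal P}\E\big|\hat m^{(\nu)}(t)-m^{(\nu)}(t)\big|\le Cn^{-\frac{\alpha-\nu}{2\alpha+1}}+Cn^{-\frac\beta k\cdot\frac{\alpha-\nu}{\alpha}}\,e^{C\sqrt{\log n}} .
\]
\end{corollary}

The first term is the rate of univariate regression, or of a trial with randomized doses. It dominates when $\beta/k>\alpha/(2\alpha+1)$. For main-effects confounding, $\beta\ge1/2$ therefore suffices for every $\alpha$ and $d$.

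\subsection{Statistical Inference}

Partition $\cT\times[0,1]^d$ into a grid of $\lceil\log n\rceil^{d+1}$ congruent boxes. On each box, let $\hat\mu$ be the average of the reserved outcomes, or zero if there are none. Define
\[
\hat V=\sum_{i\le n'}w_i^2\{Y_i-\hat\mu(T_i,\bS_i)\}^2,\qquad V=\sum_{i\le n'}w_i^2\,\E(\epsilon_i^2|T_i,\bS_i).
\]
Here $V$ is the conditional variance of the oracle estimator.

\begin{corollary}[Asymptotic normality with the oracle variance]\label{cor:ci}
Suppose that Assumptions~\ref{as:model}--\ref{as:id} hold, that $\E(\epsilon^2|T,\bS)$ is bounded away from zero, and that $\E(\epsilon^4|T,\bS)$ is bounded. Let $h\asymp n^{-\gamma}$ with $\max\{0,1-2\beta/k\}<\gamma<1$. Then
\[
\hat m^{(\nu)}(t)=\tilde\tau+o_P(V^{1/2})\qquad\text{and}\qquad\hat V/V\stackrel{P}{\to}1 .
\]
If also $\gamma>1/(2\alpha+1)$, then $\hat V^{-1/2}\{\hat m^{(\nu)}(t)-m^{(\nu)}(t)\}\stackrel d\to N(0,1)$.
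\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. When $\beta/k>\alpha/(2\alpha+1)$, the first statement covers the rate-optimal bandwidth. Wald intervals then need only the undersmoothing that the oracle itself needs.

\begin{remark}
For $k=d$, these results give inference in the model of \citet{zhang2025} without estimating a joint density or a level set. The two sets of conditions are not nested: theirs are rate conditions on general nuisance estimators, whereas ours concern the smoothness of $\eta$.
\end{remark}

\section{Minimax Optimality Guarantee}\label{sec:lower}

The quantity $n^{-\beta/k}$ is the error of approximating $\eta$ with about $n$ basis functions. In related problems, higher-order estimators gain a power of $n$ by using many more than $n$ basis functions \citep{robins2009,kennedy2024}. We show that no such gain is possible here. Define
\[
\mathcal R_{n,\nu}=\inf_{\check m}\ \sup_{\mathcal P}\ \E\big|\check m-m^{(\nu)}(t)\big|,
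\]
where the infimum is over all estimators.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $d\ge2k$, and let $\Q$ be any law as in Assumption~\ref{as:design}. For $\nu\in\{0,1\}$ and all large $n$,
\[
\mathcal R_{n,\nu}\ \ge\ c\,n^{-\frac{\alpha-\nu}{2\alpha+1}}+c\,n^{-\frac\beta k\cdot\frac{\alpha-\nu}\alpha}\,e^{-C\sqrt{\log n\log\log n}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses only Gaussian errors and densities $\varpi$ that tend uniformly to one. Together with Corollary~\ref{cor:rate}, it gives our main conclusion.

\begin{corollary}[Minimax exponent]\label{cor:exp}
Let $d\geq 2k$, and suppose that Assumptions~\ref{as:model}--\ref{as:id} hold. For $\nu\in\{0,1\}$,
\[
\lim_{n\to\infty}\frac{-\log\mathcal R_{n,\nu}}{\log n}=\frac{\alpha-\nu}{\alpha}\,\min\left\{\frac{\alpha}{2\alpha+1},\frac\beta k\right\}.
\]
If $\beta/k>\alpha/(2\alpha+1)$, then $\mathcal R_{n,\nu}\asymp n^{-(\alpha-\nu)/(2\alpha+1)}$. If $\beta/k<\alpha/(2\alpha+1)$, no estimator attains this rate uniformly over $\mathcal P$.
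\end{corollary}

The exponent does not depend on $\Q$. If $\Q$ comes from an identifying formula, every model in $\mathcal P$ assigns doses by that formula. If $T$ is uniform and independent of $\bS$ under $\Q$, every model in $\mathcal P$ satisfies positivity, with an unknown propensity score. These two extremes have the same exponent.

The idea of the lower bound is as follows. Take two disjoint sets of $k$ covariates, and link two observations if they nearly agree on either set. At a resolution slightly finer than $n^{-1/k}$, the links form small tree-like components. We draw the design density and $\eta$ from a chain of Gaussian fields that alternates between the two sets. The perturbation of the curve enters the density at one end of the chain, and $\eta$ is read from the other end. Within one observation the two ends are correlated, and this cancels the perturbation. Between observations, correlation advances by at most one step of the chain per link, so it cannot cross the chain within a small component.

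\section{Discussion}

Under low-order additive confounding, derivative effects can be estimated even when the dose is a deterministic function of the covariates. Under Assumptions~\ref{as:model}--\ref{as:id} and for $d\ge2k$, the minimax exponent depends only on $\alpha$ and $\beta/k$. Three questions remain open.

\textbf{1. Subpolynomial factors:} For $\beta/k\le\alpha/(2\alpha+1)$, our bounds differ by a factor $n^{o(1)}$. In particular, we do not decide whether the oracle rate is attainable at the threshold itself.

\textbf{2. High-order interactions:} For $d<2k$, our upper bounds remain valid, but we do not claim that they are sharp below the threshold. The sample then contains many pairs that are close in every coordinate, and our forest argument does not apply.

\textbf{3. Nearly exceptional formulas:} Our upper bounds depend on the constant $\kappa$ in Theorem~\ref{thm:stab}, so they are not uniform over formulas approaching a non-identifying one. Inference that is uniform in this respect would be useful in practice.

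\appendix

\section{Proof of Theorem~\ref{thm:stab}}\label{app:stab}

Let $\Pi_A$ and $\Pi_\cG$ be the conditional expectations under $\Q$ given $\bS_A$ and $T$, respectively. The covariates are independent under $\Q$, so $\Pi_A\Pi_B=\Pi_{A\cap B}$. Hence
\[
\Pi_\cH=\Id-\prod_{|A|=k}(\Id-\Pi_A)
\]
is an orthogonal projection with range $\cH$, and $\Pi_\cH\le\sum_{|A|=k}\Pi_A$.

On $\cG$, the operator $\Pi_A$ has kernel $q_A(x,\bs_A)/q(x)$ with respect to $q(x)\,dx$. Its squared Hilbert--Schmidt norm is
\[
\int_{\{q>0\}}\int\frac{q_A(x,\bs_A)^2}{q(x)}\,d\bs_A\,dx\le C_0|\cT| .
\]
Therefore $\Theta=\Pi_\cG\Pi_\cH|_\cG$ is a positive contraction with trace at most $\binom dkC_0|\cT|$. Its eigenspace for the eigenvalue one is $\cN$, which gives the dimension bound. Since $\Theta$ is compact, its norm on the orthogonal complement of $\cN$ is $1-\kappa$ for some $\kappa>0$. Finally,
\[
\norm{g+\zeta}_2^2\ge\norm{g-\Pi_\cH g}_2^2=\langle g,(\Id-\Theta)g\rangle\ge\kappa\inf_{g_0\in\cN}\norm{g-g_0}_2^2 .
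\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:formula}}\label{app:formula}

Any set $A$ with $|A|\le k$ omits some $j\le k+1$. Given all covariates except $S_j$, the dose has density at most $1/\min|\partial_jf|$. This gives Assumption~\ref{as:design}(b). A dose interior to the range is attained at an interior point of the cube. Near that point $(f,s_2,\ldots,s_d)$ is a coordinate system, which gives Assumption~\ref{as:design}(c).

\textbf{Part (a).} The operator $\partial_1\cdots\partial_{k+1}$ annihilates $\cH$ in the sense of distributions. By the chain rule, each $g\in\cN$ satisfies
\begin{equation}\label{ode}
\sum_{j=1}^{k+1}\gamma_j(\bs)\,g^{(j)}(f(\bs))=0,\qquad \gamma_j=\sum_{\pi}\prod_{B\in\pi}\partial_Bf .
\end{equation}
Here $\pi$ runs over the partitions of $\{1,\ldots,k+1\}$ into $j$ blocks, and $\partial_B=\prod_{i\in B}\partial_i$. The leading coefficient $\gamma_{k+1}=\prod_{i\le k+1}\partial_if$ never vanishes.

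In the local coordinates above, integrate \eqref{ode} against a nonnegative test function of $(s_2,\ldots,s_d)$. This gives an ordinary differential equation with smooth coefficients and nonvanishing leading coefficient. Its distributional solutions are smooth. Thus $g$ is smooth on the interior of the range, and \eqref{ode} holds pointwise whenever $f(\bs)$ is interior.

Every dose in the closed range has a relative neighborhood that is the diffeomorphic image of a segment parallel to the first axis. For an endpoint, take the segment through a maximizer or minimizer of $f$. Along such a segment, \eqref{ode} is a regular linear equation of order $k$ for $g'$, with coefficients smooth up to the ends. Hence $g$ is smooth on the closed range, and it is determined by $(g,g',\ldots,g^{(k)})$ at any one dose. So $\dim\cN\le k+1$. For linear $f$, the space $\cN$ contains all polynomials of degree at most $k$.

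If $g\in\cN$ is nonconstant, uniqueness for these equations shows that $g'$ has finitely many zeros. The function $g\circ f=\Pi_\cH(g\circ f)$ is a sum of smooth functions of $k$ covariates. For small $c>0$, the pairs $(\bar m,\eta)=\pm c\,(g,-g\circ f)$ thus satisfy Assumption~\ref{as:model}, with $g$ extended smoothly to $\cT$. They give the same observed law and different values of $\theta$ wherever $g'\neq0$.

\textbf{Part (b).} Suppose that $k+1$ interior points $\bs^1,\ldots,\bs^{k+1}$ receive the same dose and that the matrix $(\gamma_j(\bs^i))_{i,j}$ is nonsingular. By \eqref{ode}, the derivatives $g',\ldots,g^{(k+1)}$ vanish at that dose, so $g$ is constant. This condition on $f$ is open, because after a small perturbation the points can be moved along the first axis to restore equal doses.

To prove density, choose $k+1$ distinct interior points on one level set, which is possible since $d\ge2$. By adding localized polynomials to $f$, we can vary the numbers $\partial_Bf(\bs^i)$, $B\ne\emptyset$, independently while fixing each $f(\bs^i)$. The determinant is a polynomial in these numbers, so it suffices to show that it is not the zero polynomial.

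Set all first derivatives equal to one. Set all higher mixed derivatives to zero, except that $\partial_{\{1,\ldots,i\}}f(\bs^i)=1$ for $i\ge2$. The first row is then $e_{k+1}$, and the $i$-th row is $e_{k+1}+e_{k+2-i}$ for $i\ge 2$. These rows are linearly independent.

\textbf{Part (c).} For $k=1$, the derivative of a nonconstant $g\in\cN$ solves first-order linear equations, so it never vanishes. After a change of sign, $g'>0$ and $g\circ f$ is a sum of smooth univariate functions. The converse is immediate. Such a representation gives $\partial_1f/\partial_2f=u_1'(s_1)/u_2'(s_2)$, and hence $\partial_1\partial_2\log|\partial_1f/\partial_2f|\equiv0$. \qed

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

Write $X_i=(T_i,\bS_i)$ and $\mu_0=\sum_{i\le n'}(w_i-\bar w)\delta_{X_i}$. This signed measure has total mass zero and total variation norm $\norm{\mu_0}_{\mathrm{TV}}\le 2a_1$. We have
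\[
\hat\tau-\tilde\tau=\Big[\int\eta\,d\mu_0-\sum_{i>n'}\hat v_i\{\bar m(T_i)+\eta(\bS_i)\}\Big]-\sum_{i>n'}\hat v_i\epsilon_i+\bar w\sum_{i\le n'}\{\eta(\bS_i)-\E[\eta(\bS)]\}.
\]
The vector $\hat v$ depends only on the design, and $|n'\bar w|\le a_1$. By the definition of $\hat v$, every random vector $v$ satisfies
\begin{equation}\label{reduce}
\E|\hat\tau-\tilde\tau|\le C\,\E\left[\Imb(v)+\norm v_2\right]+Ca_1n^{-1/2}.
\end{equation}
It remains to exhibit one good $v$. Its construction may use $\Q$ and $\varpi$. Set
\[
M=\lceil\sqrt{\log n}\rceil,\qquad n_1=\lfloor n_0/M\rfloor,\qquad 1/r=\lfloor(ne^{-3M})^{1/k}\rfloor .
\]

\subsection{An Approximation Operator}

Let $E_j$ integrate out the $j$-th coordinate. Let $R_j$ be the orthogonal projection, in that coordinate, onto piecewise polynomials of degree less than $\lceil\beta\rceil$ on the grid of mesh $r$. Define
\[
\Lambda=\sum_{|A|\le k}\ \prod_{j\in A}(R_j-E_j)\prod_{j\notin A}E_j .
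\]
On a function of $\bs_B$ with $|B|\le k$, the terms with $A\not\subset B$ vanish, and the others sum to $\prod_{j\in B}R_j$. This last operator acts cell by cell, is bounded in sup-norm, and reproduces Taylor polynomials. Hence
\begin{equation}\label{approx}
\Lambda1=1\qquad\text{and}\qquad\sup_{\bs}|\zeta(\bs)-\Lambda\zeta(\bs)|\le Cr^\beta\quad\text{for }(g,\zeta)\in\mathcal F .
\end{equation}
Expanding the products shows that the kernel of $\Lambda$ satisfies
\begin{equation}\label{kernel}
|\Lambda(\bs,\bu)|\le C\sum_{|A|\le k}H_A(\bs,\bu),\qquad H_A(\bs,\bu)=r^{-|A|}\mathbf 1\{\norm{\bs_A-\bu_A}_\infty\le r\}.
\end{equation}
In particular, $\norm{\Lambda(\bs,\cdot)}_1\le C$ and $\norm{\Lambda(\bs,\cdot)}_2^2\le Cr^{-k}$. For a function $F$ of dose and covariates, put $\Lambda F(\bs)=\int\Lambda(\bs,\bu)F(x,\bu)\,d\Q(x,\bu)$. For a signed measure $\mu$, put $\Lambda^*\mu(\bu)=\int\Lambda(\bs,\bu)\,d\mu(x,\bs)$. Then
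\[
\int\Lambda F\,d\mu=\langle\Lambda^*\mu,F\rangle\qquad\text{and}\qquad\norm{\Lambda^*\mu}_1\le C\norm\mu_{\mathrm{TV}} .
\]

\subsection{A Population Correction}

Let $\psi=\Lambda^*\mu_0$. It has mean zero under $\Q$, and $\norm\psi_1\le Ca_1$. We claim that
\begin{equation}\label{psi}
\E\norm\psi_2\le C(a_1+r^{-k/2}a_2)\qquad\text{and}\qquad\E\norm{\Pi_\cG\psi}_2\le Ca_1 .
\end{equation}

Let $\bm U$ be any random point whose marginals of dimension at most $k$ have densities bounded by $C_0^4$. By \eqref{kernel}, $\sup_{\bu}|\E\Lambda(\bm U,\bu)|\le C$. Next, $\Pi_\cG H_A(\bs,\cdot)$ is the function $x\mapsto\bar q_A(x,\bs_A)/q(x)$, where
\[
\bar q_A(x,\bs_A)=\int H_A(\bs,\bu)q_A(x,\bu_A)\,d\bu_A\le2^kC_0,\qquad\int\bar q_A(x,\bs_A)\,d\bs_A\le2^kq(x).
\]
It follows that $\E\norm{\Pi_\cG\Lambda(\bm U,\cdot)}_2^2\le C\sum_A\iint_{\{q>0\}}\bar q_A^2/q\le C$.

Given the doses, the $\bS_i$ are independent. By Assumption~\ref{as:design}, those with $T_i\in\mathcal I$ satisfy the condition imposed on $\bm U$. Thus $\sum_iw_i\Lambda(\bS_i,\cdot)$ has conditional mean bounded by $Ca_1$ and integrated conditional variance at most $Cr^{-k}a_2^2$. By the triangle inequality, its projection onto $\cG$ has expected norm at most $Ca_1$. The same reasoning applies unconditionally to $(n')^{-1}\sum_i\Lambda(\bS_i,\cdot)$, and there both bounds are constants because $r^{-k}\le n'$. This average enters $\psi$ with a coefficient of size at most $a_1$, so \eqref{psi} follows.

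By Assumption~\ref{as:id} and Appendix~\ref{app:stab}, $\Id-\Theta$ has a bounded inverse on the mean-zero functions in $\cG$. Define
\[
b_0=\psi-(\Id-\Pi_\cH)(\Id-\Theta)^{-1}\Pi_\cG\psi .
\]
For $F=g+\zeta$ with $g\in\cG$ and $\zeta\in\cH$, the subtracted function has inner product $\langle\psi,g\rangle$ with $F$. Hence
\begin{equation}\label{b0}
\langle b_0,F\rangle=\int\Lambda\zeta\,d\mu_0,\qquad\E\norm{b_0}_1\le Ca_1,\qquad\E\norm{b_0}_2\le C(a_1+r^{-k/2}a_2).
\end{equation}

\subsection{Transferring the Correction to the Sample}

Take $M$ disjoint batches of $n_1$ reserved observations, and give weight zero to any left over. For $l=1,\ldots,M$ and $i$ in batch $l$, define recursively
\[
v_i=\frac{b_{l-1}(X_i)}{n_1\varpi(X_i)},\qquad\mu_l=b_{l-1}\cdot\Q-\sum_{i\in\text{batch }l}v_i\delta_{X_i},\qquad b_l=\Lambda^*\mu_l .
\]
Let $\E_l$ denote expectation given the first $n'$ observations and the earlier batches. Then
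\begin{equation}\label{batch}
\E_l\norm{\mu_l}_{\mathrm{TV}}\le2\norm{b_{l-1}}_1,\qquad\E_l\sum_{i\in\text{batch }l}v_i^2\le\frac{C_0}{n_1}\norm{b_{l-1}}_2^2 .
\end{equation}
For bounded $G$, the integral $\int G\,d\mu_l$ is conditionally a centered sample average, so
\begin{equation}\label{var}
\E_l\Big(\int G\,d\mu_l\Big)^2\le\frac{C_0}{n_1}\int b_{l-1}^2G^2\,d\Q .
\end{equation}
Apply \eqref{var} to $G=\Lambda(\cdot,\bu)$ and integrate over $\bu$. For large $n$, this gives
\[
\E_l\norm{b_l}_2^2\le Cr^{-k}n_1^{-1}\norm{b_{l-1}}_2^2\le e^{-2M}\norm{b_{l-1}}_2^2 .
\]
Each batch therefore shrinks the $L_2$ norm sharply while inflating the $L_1$ norm by at most a constant factor:
\begin{equation}\label{rec}
\E\norm{b_l}_2\le e^{-Ml}\,\E\norm{b_0}_2,\qquad\E\norm{\mu_l}_{\mathrm{TV}}\le C^{l+1}a_1 .
\end{equation}

Let $(g,\zeta)\in\mathcal F$ and $F=g+\zeta$. By construction,
\[
\langle b_{l-1},F\rangle=\sum_{i\in\text{batch }l}v_iF(X_i)+\int(F-\Lambda F)\,d\mu_l+\langle b_l,F\rangle .
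\]
Summing over $l$ and using \eqref{b0}, we obtain
\[
\int\zeta\,d\mu_0-\sum_{i>n'}v_iF(X_i)=\underbrace{\sum_{l=0}^M\int(\zeta-\Lambda\zeta)\,d\mu_l}_{\textbf{Term I}}+\underbrace{\sum_{l=1}^M\int(g-\Lambda g)\,d\mu_l}_{\textbf{Term II}}+\underbrace{\langle b_M,F\rangle}_{\textbf{Term III}} .
\]
We bound the expected supremum over $\mathcal F$ of the absolute value of each term.

$\bullet$ \textbf{Term I:} By \eqref{approx} and \eqref{rec}, the bound is $C^{M+1}r^\beta a_1\le Ca_1n^{-\beta/k}e^{C\sqrt{\log n}}$.

$\bullet$ \textbf{Term II:} Let $G_x=\mathbf 1\{T>x\}$. Then $g$ equals a constant plus $\int_\cT g'(x)G_x\,dx$, with $|g'|\le1$. Since $\Lambda1=1$,
\[
\sup_g\Big|\int(g-\Lambda g)\,d\mu_l\Big|\le\int_\cT\Big|\int(G_x-\Lambda G_x)\,d\mu_l\Big|\,dx .
\]
The functions $G_x-\Lambda G_x$ are uniformly bounded. By \eqref{var} and \eqref{rec}, the bound is $Cn_1^{-1/2}\E\norm{b_0}_2$.

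$\bullet$ \textbf{Term III:} By \eqref{rec}, the bound is $Ce^{-M^2}\E\norm{b_0}_2\le Cn^{-1}\E\norm{b_0}_2$.

By \eqref{batch} and \eqref{rec}, we also have $\E\norm v_2\le Cn_1^{-1/2}\E\norm{b_0}_2$. Finally, \eqref{b0} gives
\[
n_1^{-1/2}\E\norm{b_0}_2\le Ca_1n^{-1/2}\log n+Ca_2e^{-M}.
\]
Substituting these bounds into \eqref{reduce} proves the theorem. \qed

\section{Proofs of Corollaries~\ref{cor:rate} and \ref{cor:ci}}\label{app:cor}

The density of $T$ is bounded above and below near $t$. By Bernstein's inequality, there is an event determined by $T_1,\ldots,T_{n'}$, of probability at least $1-Ce^{-cnh}$, on which two things hold. At most $Cnh$ of these doses lie within $h$ of $t$, and the normalized local design matrix has smallest eigenvalue at least $c$.

On this event, $|w_i|\le C(nh^{1+\nu})^{-1}$, and the weights reproduce the $\nu$-th derivative at $t$ of each polynomial of degree less than $\lceil\alpha\rceil$. Consequently,
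\[
\norm w_1\le Ch^{-\nu},\qquad\norm w_2^2\asymp(nh^{1+2\nu})^{-1},\qquad\Big|\sum_iw_im(T_i)-m^{(\nu)}(t)\Big|\le Ch^{\alpha-\nu}.
\]
The lower bound on $\norm w_2$ follows from $\sum_iw_i(T_i-t)^\nu=1$ and the Cauchy--Schwarz inequality. We apply Theorem~\ref{thm:oracle} to $w$ multiplied by the indicator of this event. Because of the truncation, the complement contributes at most $Cne^{-cnh}$ to the risk, which is negligible.

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Since $\sqrt h\log n\to0$, the risk is at most a constant multiple of
\[
h^{\alpha-\nu}+(nh^{1+2\nu})^{-1/2}+h^{-\nu}n^{-\beta/k}e^{C\sqrt{\log n}} .
\]
Use $h\ge n^{-1/(2\alpha+1)}$ in the second term and $h\ge n^{-\beta/(k\alpha)}$ in the third.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
On the event above, $V\asymp(nh^{1+2\nu})^{-1}$. Theorem~\ref{thm:oracle} gives
\[
\frac{\hat\tau-\tilde\tau}{V^{1/2}}=O_P\left(n^{\frac{1-\gamma}2-\frac\beta k}e^{C\sqrt{\log n}}+\sqrt h\log n+e^{-\sqrt{\log n}}\right)=o_P(1).
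\]
The truncation is inactive with probability tending to one, since $V^{1/2}=o_P(n)$. We have $\max_iw_i^2/\norm w_2^2\le C/(nh)$. Lyapunov's theorem, applied conditionally on the design, gives $V^{-1/2}\sum_iw_i\epsilon_i\stackrel d\to N(0,1)$. If $\gamma>1/(2\alpha+1)$, the smoothing bias is $o_P(V^{1/2})$.

It remains to treat $\hat V$. Chebyshev's inequality gives $\sum_iw_i^2\epsilon_i^2/V\stackrel P\to1$. Let $\mu=\bar m+\eta$. At any point of a grid box of probability $p>0$,
\[
\E(\hat\mu-\mu)^2\le C\{(\log n)^{-2\min(\beta,1)}+(n_0p)^{-1}\}.
\]
Here we used that a binomial count $N$ with mean $n_0p$ satisfies $\P(N=0)+\E[N^{-1};N>0]\le3/(n_0p)$. Integrating over $\{|T-t|\le h\}$ gives at most
\[
Ch(\log n)^{-2\min(\beta,1)}+C(\log n)^{d+1}/n_0=o(h).
\]
Since $\hat\mu$ is independent of the first $n'$ observations, $\sum_iw_i^2\{\hat\mu(X_i)-\mu(X_i)\}^2=o_P(V)$. The triangle inequality now yields $\hat V/V\stackrel P\to1$.
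\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Throughout, the errors are $N(0,\sigma^2)$ and independent of the design. Fix a smooth function $\chi$ supported in $[-1,1]$, with $|\chi|\le1$, $\chi(0)>0$, $\chi'(0)>0$ and $\norm\chi_{[\alpha]}\le L$. For $0<h\le1$, put
\[
g_h(x)=h^\alpha\chi\big((x-t)/h\big),
\]
so that $\norm{g_h}_{[\alpha]}\le L$.

For the first term of the bound, take $\varpi=1$, $\eta=0$ and $\bar m=\pm g_h$, with $h=n^{-1/(2\alpha+1)}$. The Kullback--Leibler divergence between the two samples is at most $Cnh^{2\alpha+1}=C$. The targets differ by $ch^{\alpha-\nu}$. Le Cam's two-point argument gives
\begin{equation}\label{twopoint}
\mathcal R_{n,\nu}\ge c\,n^{-(\alpha-\nu)/(2\alpha+1)} .
\end{equation}

For the second term, fix disjoint sets $A_0,A_1$ of $k$ covariates each. Put
\[
D=\Big\lceil\sqrt{\log n/\log\log n}\Big\rceil,\qquad\lambda=(\log n)^{-4},
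\]
and define $r$ by $2eC_0n(4r)^k=n^{-2/D}$.

\subsection{The Sample Forms a Forest}

For $a\in\{0,1\}$, join two observations by a \emph{link of color $a$} if their $A_a$-coordinates are at sup-distance less than $2r$. The connected components for a single color, including singletons, are called \emph{clusters}. Let $\mathbb G$ be the bipartite multigraph whose vertices are the clusters of both colors. Each observation is an edge of $\mathbb G$, joining the two clusters that contain it. Call the design \emph{good} if $\mathbb G$ is a forest and each of its components has at most $D$ edges.

\begin{lemma}\label{lem:forest}
The design is good with probability tending to one, uniformly over $\mathcal P$.
\end{lemma}

\begin{proof}
Consider $j$ specified observations and $l$ specified colored links among them, such that the links of each color form a forest. Under the uniform law, $\bS_{A_0}$ and $\bS_{A_1}$ are independent, so all these links are present with probability at most $(4r)^{kl}$. Under any model in $\mathcal P$, the probability is at most $C_0^j(4r)^{kl}$.

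A component with more than $D$ observations contains a tree of links on $D+1$ observations. By Cayley's formula, the expected number of such trees is at most
\[
\binom n{D+1}(D+1)^{D-1}2^DC_0^{D+1}(4r)^{kD}\le eC_0n\{2eC_0n(4r)^k\}^D=eC_0/n .
\]

Suppose that there are $K$ clusters and $K'$ components. Choose a spanning tree of links in each cluster. The union of these trees is a multigraph with $n$ vertices, $2n-K$ edges and $K'$ components. Its cycle rank is $n-K+K'$, which is also the cycle rank of $\mathbb G$. So if $\mathbb G$ has a cycle, the union has one, and that cycle must use both colors. Each color forms a forest within such a cycle. The expected number of these cycles is at most
\[
\sum_{l\ge2}\{2C_0n(4r)^k\}^l\le\sum_{l\ge2}n^{-2l/D}\to0 .\qedhere
\]
\end{proof}

\subsection{A Chain of Gaussian Fields}

Choose a smooth $\varphi$ supported in $(-1,1)^k$ with $\sum_{z\in\mathbb Z^k}\varphi(\cdot-z)^2=1$. For $j=0,\ldots,D$, define
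\[
Z_j(\bs)=\sum_z\xi_{j,z}\,\varphi\big(\bs_{A_{j\bmod2}}/r-z\big),\qquad\bZ=(Z_0,\ldots,Z_D)^\top .
\]
We keep only the terms that do not vanish on the cube. For large $n$, there are at most $n^2$ coefficients. Let $\Gamma$ be the standard Gaussian law of $\xi=(\xi_{j,z})$. Under $\Gamma$, we have $\bZ(\bs)\sim N(0,\Id)$ for every $\bs$.

Let $\Sigma$ be the symmetric tridiagonal matrix indexed by $\{0,\ldots,D\}$, with diagonal entries one and adjacent entries $\lambda$. Define
\begin{gather*}
W(\bs)=(\det\Sigma)^{-1/2}\exp\left\{-\tfrac12\bZ(\bs)^\top(\Sigma^{-1}-\Id)\bZ(\bs)\right\},\\
U_0(\bs)=e_0^\top\Sigma^{-1}\bZ(\bs),\qquad U_D(\bs)=e_D^\top\Sigma^{-1}\bZ(\bs),\qquad\rho=e_0^\top\Sigma^{-1}e_D .
\end{gather*}
Thus $W(\bs)$ is the likelihood ratio of $N(0,\Sigma)$ to $N(0,\Id)$, evaluated at $\bZ(\bs)$. The cofactor formula gives $\rho=(-\lambda)^D/\det\Sigma$. By Hadamard's inequality, $|\rho|\ge\lambda^D$.

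\begin{lemma}\label{lem:key}
Fix a good design. Then $\Gamma_0=\prod_{i=1}^nW(\bS_i)\cdot\Gamma$ is a centered Gaussian probability law for $\xi$, under which every coefficient has variance one. Moreover,
\[
\E_{\Gamma_0}\left[U_0(\bS_i)\,U_D(\bS_j)\right]=\rho\,\mathbf 1\{i=j\}\qquad\text{for all }i,j\le n .
\]
\end{lemma}

\begin{proof}
Assign to a cluster of color $a$ those $\xi_{j,z}$ with $j\equiv a\pmod 2$ whose bump is nonzero at one of its observations. Distinct clusters receive disjoint sets of coefficients. Unassigned coefficients remain independent standard normal variables. The factor $W(\bS_i)$ depends on the two ends of edge $i$, through the even and odd coordinates of $\bZ(\bS_i)$, respectively.

The even coordinates of $N(0,\Sigma)$ are jointly standard normal, and so are the odd ones. Hence integrating $W(\bS_i)$ against the standard Gaussian law of either end gives one, whatever the value at the other end. We may therefore remove leaves of the forest one at a time. This shows that $\Gamma_0$ has mass one, that each cluster keeps its standard Gaussian law, and that $\bZ(\bS_i)\sim N(0,\Sigma)$. The log-density of $\Gamma_0$ is a quadratic form plus a constant, so $\Gamma_0$ is centered Gaussian. The case $i=j$ follows, since $e_0^\top\Sigma^{-1}\Sigma\Sigma^{-1}e_D=\rho$. Distinct components are independent.

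Now let $i\ne j$ lie in one component. Let $i=i_0,\ldots,i_l=j$ be the consecutive edges of the path joining them, so that $1\le l\le D-1$. Write $\bZ^p=\bZ(\bS_{i_p})$. Let $K_p$ be the cluster shared by $i_{p-1}$ and $i_p$. Let $J_p$ be the diagonal projection onto the coordinates whose parity is the color of $K_p$. We claim that
\begin{equation}\label{markov}
\E_{\Gamma_0}\big[\bZ^p\,\big|\,\bZ^0,\ldots,\bZ^{p-1}\big]=c_p\,\Sigma J_p\bZ^{p-1}
\end{equation}
for a scalar $c_p$ that depends only on the design.

To see this, integrate out all edges other than $i_0,\ldots,i_p$. The end of $i_p$ opposite to $K_p$ then appears only in $W(\bS_{i_p})$. Given the other clusters of this path, $\bZ^p$ has the law $N(0,\Sigma)$ conditioned on $J_p\bZ^p$. Its mean is $\Sigma J_p\bZ^p$, because $J_p\Sigma J_p=J_p$. Now integrate out that end as well. The remaining factors, and the vectors $\bZ^0,\ldots,\bZ^{p-1}$, involve $K_p$ only through $J_p\bZ^{p-1}$. So the conditional mean of $J_p\bZ^p$ is the same as under $\Gamma$. Under $\Gamma$, the fields of one color are independent copies of a field with unit variance. That mean is therefore $c_pJ_p\bZ^{p-1}$, where $c_p$ is the correlation of this field at the two points. This proves \eqref{markov}.

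Iterating \eqref{markov} gives $\E_{\Gamma_0}[\bZ^l(\bZ^0)^\top]=c_1\cdots c_l\,\Sigma J_l\Sigma J_{l-1}\cdots\Sigma J_1\Sigma$. Hence
\[
\E_{\Gamma_0}\left[U_0(\bS_i)U_D(\bS_j)\right]=c_1\cdots c_l\;e_D^\top J_l\Sigma J_{l-1}\cdots\Sigma J_1e_0 .
\]
The last product consists of diagonal matrices and $l-1<D$ tridiagonal matrices. Its $(D,0)$ entry is zero.
\end{proof}

\subsection{Two Mixtures of Models}

Let $\Omega=\{\max_{j,z}|\xi_{j,z}|\le\log n\}$. On $\Omega$, we have $\sup_{\bs}|Z_j(\bs)|\le C\log n$ and $\norm{Z_j}_{[\beta]}\le Cr^{-\beta}\log n$. The absolute row sums of $\Sigma^{-1}-\Id$ are at most $4\lambda$. Put $\delta=c\,r^\beta/\log n$, with $c$ small. On $\Omega$, the function $\delta U_0$ is then a function of $\bs_{A_0}$ plus a function of $\bs_{A_1}$, each with H\"older norm at most $L$.

Let $\Delta=\delta\lambda^{D+1}$, $h=\Delta^{1/\alpha}$ and $g=g_h$. Then $|g/(\delta\rho)|\le\lambda$. Our choices of $r$ and $D$ give
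\begin{equation}\label{Delta}
\Delta\ge n^{-\beta/k}\exp\left\{-C\left(\frac{\log n}D+D\log\log n\right)\right\}\ge n^{-\beta/k}e^{-C\sqrt{\log n\log\log n}} .
\end{equation}
For each sign and each $\xi\in\Omega$, define a model by
\[
\bar m=\pm g,\qquad\eta=\delta U_0,\qquad\varpi=\frac{W_\pm}{\int W_\pm\,d\Q},\qquad W_\pm(x,\bs)=W(\bs)\exp\left\{\mp\frac{g(x)}{\delta\rho}\,U_D(\bs)\right\}.
\]
On $\Omega$, we have $|\log W_\pm|\le C\lambda D\log^2n\to0$. So these models belong to $\mathcal P$ for large $n$.

Give $\xi$ the prior proportional to $\mathbf 1_\Omega\,(\int W_\pm\,d\Q)^n\cdot\Gamma$, and let $\P_\pm$ be the resulting law of the data. The power of the integral cancels the normalization of $\varpi$. Hence $\xi$ and the design have joint density proportional to
\[
\mathbf 1_\Omega(\xi)\prod_{i=1}^nW_\pm(T_i,\bS_i)
\]
with respect to $\Gamma\otimes\Q^n$. The map $\xi\mapsto-\xi$ preserves $\Gamma$ and $\Omega$, and it exchanges $W_+$ and $W_-$. So the design has the same law under $\P_+$ and $\P_-$. By Lemma~\ref{lem:forest}, it is good with probability tending to one.

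Fix a good design. The conditional law of $\xi$ is $\Gamma_\pm(\cdot\,|\,\Omega)$, where $\Gamma_\pm$ is the exponential tilt of $\Gamma_0$ by the linear function
\[
\mp\sum_{j=1}^n\frac{g(T_j)}{\delta\rho}\,U_D(\bS_j).
\]
Tilting a Gaussian law in this way leaves its covariance unchanged. It shifts the mean of each linear statistic by the covariance of that statistic with the tilting function. By Lemma~\ref{lem:key},
\[
\E_{\Gamma_\pm}[\eta(\bS_i)]=\mp g(T_i)\qquad\text{for every }i .
\]
Thus, if $\xi\sim\Gamma_\pm$, the vector of outcomes $Y_i=\pm g(T_i)+\eta(\bS_i)+\epsilon_i$ is centered Gaussian, with a covariance that does not depend on the sign. \emph{Its two laws coincide exactly.}

It remains to account for the conditioning on $\Omega$. Under $\Gamma_0$, a coefficient is correlated with at most $D$ of the variables $U_D(\bS_j)$, each of which has variance at most two. Under $\Gamma_\pm$, it therefore has variance one and mean at most $2\lambda D\le1$ in absolute value. Hence
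\[
\Gamma_\pm(\Omega^c)\le2n^2e^{-(\log n-1)^2/2}\to0,
\]
uniformly over good designs. Conditioning on $\Omega$ changes a law by at most this amount in total variation. We conclude that the total variation distance between $\P_+$ and $\P_-$ tends to zero.

\subsection{Separation of the Targets}

On the supports of the two priors, $\theta(t)=\pm\chi'(0)\Delta^{(\alpha-1)/\alpha}$. Every estimator has the wrong sign, or is zero, with probability at least $1/2-o(1)$ under one of the two mixtures. Hence $\mathcal R_{n,1}\ge c\Delta^{(\alpha-1)/\alpha}$.

For the curve itself, note that
\[
m(t)-\E(Y)=\pm\{g(t)-\E[g(T)]\}=\pm\Delta\{\chi(0)+O(h)\},
\]
uniformly over the two supports, since $T$ has a bounded density. The sample mean estimates $\E(Y)$ with expected error at most $Cn^{-1/2}$. Subtracting it from an estimator of $m(t)$ and applying the same testing argument gives $\mathcal R_{n,0}\ge c\Delta-Cn^{-1/2}$. By \eqref{twopoint}, $n^{-1/2}\le C\mathcal R_{n,0}$, so $\mathcal R_{n,0}\ge c\Delta$.

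Combining these bounds with \eqref{twopoint} and \eqref{Delta} proves the theorem. \qed

\end{document}
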